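# Q-Learning with Random Computation Times: Sharp Limits on Asynchronous Parallel Computing

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how much a Q-learning algorithm with growing truncation bounds can lose by running without synchronization. We treat finite discounted problems with bounded costs and one processor per (state, action) pair. Each processor has an independent sequence of i.i.d., aperiodic, integer-valued computation times. For noiseless updates, any constant stepsize in $(0,1]$, and bounded computation times with given means, the worst-case time needed to make the progress of one synchronous sweep is exactly the *product* of the means. With a barrier it is at most their *sum*. For noisy updates and power-law computation times with tail indices $\alpha_a<1$, the usual square-root rate can be retained for all discount factors if and only if $\sum_a(1-\alpha_a)\le1$. The lower bounds allow all truncation bounds and all stepsizes in $[0,1]$ that are independent of the samples.

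**Keywords** Q-learning · Asynchronous algorithms · Renewal processes · Lower bounds · Rate of convergence

## 1 Introduction

In a bulk synchronous computation, each step lasts as long as its slowest task. It is natural to remove the barrier and let every processor start a new task as soon as it finishes one. Motivated by load balancing, Yin, Xu, and Wang [1] studied Q-learning in this form, using the growing truncation bounds of Chen and Zhu [2]. A processor reads the table of Q-values, computes for a random time, and then updates its own entry. For bounded computation times and vanishing stepsizes $\varepsilon_n$, they obtained a limit differential equation in which each entry is slowed only by its own mean computation time. They also obtained a diffusion limit for $(Q_n-Q^*)/\sqrt{\varepsilon_n}$, and they proposed a constant-stepsize variant.

Two questions are left open by these results. Do the means control the speed in the same way for a fixed stepsize, uniformly over the laws of the computation times? How far can boundedness be relaxed without losing the rate $\sqrt{\varepsilon_n}$? We answer both for finite discounted problems with bounded costs and $r$ independent renewal clocks.

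For the first question, take noiseless updates, a constant stepsize in $(0,1]$, and bounded computation times with means $\mu_a$. The differential equation suggests that the progress of one synchronous sweep takes time at most $\max_a\mu_a$. A barrier guarantees time $1+\sum_a(\mu_a-1)$. We prove that the asynchronous worst case is exactly $\prod_a\mu_a$. When all means equal 2, these quantities are $2$, $r+1$, and $2^r$. Among laws whose mean sweep time with a barrier is at most $s$, the asynchronous worst case lies between $e^{s-1}$ and $54e^s$. A gap of order $r/\log r$ remains when the second moments are bounded by 2.

For the second question, take noisy updates and power-law computation times with tail indices $\alpha_a<1$. If $\sum_a(1-\alpha_a)\le1$, suitable stepsizes make the normalized error tight for every discount factor $\beta$. If the sum exceeds 1, the best worst-case rate is $n^{-\Theta(1-\beta)}$ as $\beta\to1$, among stepsizes in $[0,1]$ that are independent of the samples. For a common index $\alpha$, the threshold is $\alpha=1-1/r$. The algorithm with a barrier has no such threshold.

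Convergence of Q-learning with outdated information is due to Tsitsiklis [3], and measuring progress by rounds goes back to Baudet [4]. Bertsekas and Tsitsiklis [5] gave conditions under which monotone asynchronous iterations are at least as fast as synchronous ones. Random task times were studied in [6, 7], and the rates in [8, 9] are expressed through bounds on the delays. Hannah and Yin [10] found a logarithmic advantage for asynchrony when delays are exponential and any processor may update any block. Begunov and Tyurin [11] showed that synchronous gradient methods are often nearly optimal. The Q-learning bounds of [12, 13] concern a single Markov trajectory, with updates computed from the current table. To our knowledge, none of these works gives the product law or the threshold.

The closest probabilistic result is that of Fontes, Gomes, and Sanchis [14]. They proved that a contact process with heavy-tailed renewal cures can survive on more than $1/(1-\alpha)$ sites. Our first-moment estimate in Sect. 4 is of the same type as theirs. The example in Theorem 3.2 borrows the idea of covering a line by random intervals [15].

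Section 2 describes the algorithm and relates its error to a count of rounds. Section 3 treats bounded computation times, and Sect. 4 treats unbounded ones. Section 5 discusses the scope of the results.

## 2 Q-Learning Algorithms

Consider a Markov decision process with $r\ge2$ (state, action) pairs $a=(i,d)$ and discount factor $0<\beta<1$. Put

$$T_a(Q)=\bar c_a+\beta\sum_jp_{aj}\min_vQ_{jv}.$$

The map $T$ is a $\beta$-contraction in the maximum norm $|\cdot|$, with fixed point $Q^*$.

Processor $a$ has computation times $y^a_0,y^a_1,\dots$ and *renewal times* $\tau^a_k=\sum_{l<k}y^a_l$. The intervals $[\tau_k^a,\tau^a_{k+1}]$ are its *jobs*. We write $y$ for the collection of all computation times and assume the following throughout.

**(B1)** The $y^a_k$ are independent positive integers. Their law depends only on $a$, and its support has greatest common divisor 1.

**(B2)** Each job of $a$ draws a cost $\xi\in[0,1]$ with mean $\bar c_a$ and a next state $w$ with law $p_{a\cdot}$. The draws of different jobs are independent of each other and of $y$.

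Let $Q_0=0$. If $[s,n]$ is a job of $a$, set

$$\widehat Q_{n,a}=(1-\varepsilon_{n,a})Q_{n-1,a}+\varepsilon_{n,a}\Big(\xi+\beta\min_vQ_{s,wv}\Big).\tag{1}$$

If no job of $a$ ends at $n$, set $\widehat Q_{n,a}=Q_{n-1,a}$. Let $M_k\uparrow\infty$, and let $\sigma$ be the number of truncations so far. We take $Q_n=\widehat Q_n$ if $|\widehat Q_n|\le M_\sigma$. Otherwise a truncation occurs and $Q_n=0$. Up to a shift of the stepsize index, this is algorithm (11) of [1] with reset point 0.

A *stepsize rule* is any array $\varepsilon_{n,a}\in[0,1]$ that is a function of $y$. It may use local counts or even future computation times. The algorithm is *noiseless* if the last factor in (1) is replaced by $T_a(Q_s)$. In the *barrier version*, all processors start together and the next sweep begins when the slowest has finished.

**Remark 2.1** All $\widehat Q_n$ lie in $[0,1/(1-\beta)]^r$, so there are only finitely many truncations. Moreover, (1) is monotone in the earlier iterates. By induction, $Q_n$ is at most the untruncated iterate driven by the same data. Lower bounds on $Q^*_a-Q_{n,a}$ may therefore be proved without truncations.

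We use two examples. Both have deterministic transitions and unit costs, so both are noiseless and have $Q^*_a=1/(1-\beta)$.

**Example 1** There is one state, with $r$ actions.

**Example 2** There are $r$ states, each with one action, and state $i$ leads to $i+1$ modulo $r$. Here $T$ is affine.

Intervals have integer endpoints, and they are *nonoverlapping* if their interiors are disjoint. An interval is *full* if it contains a job of every processor. Let $\rho_0=0$, and let $\rho_{k+1}$ be the least $t$ for which $[\rho_k,t]$ is full. The intervals $[\rho_k,\rho_{k+1}]$ are the *rounds*. The number $R(n)=\max\{k:\rho_k\le n\}$ is the largest number of nonoverlapping full intervals in $[0,n]$. For a set $\mathcal C$ of processors, $R_{\mathcal C}(n)$ is defined in the same way using only $\mathcal C$.

An optimal stationary policy, possibly randomized, induces a transition matrix $P$ on the pairs, with

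$$Q^*=\bar c+\beta PQ^*,\qquad T(Q)\le\bar c+\beta PQ.\tag{2}$$

For a recurrent class $\mathcal C$ of $P$, let $\kappa$ be the largest, over starting points in $\mathcal C$, of the mean number of terms that the chain needs to visit all of $\mathcal C$. In Example 2, $\kappa=r$.

**Lemma 2.1**

(a) *For a noiseless algorithm with constant stepsize $\varepsilon\in(0,1]$, put $\theta=1-\varepsilon(1-\beta)$. There is a finite random $k_0$ such that $|Q_n-Q^*|\le\theta^{R(n)-k_0}/(1-\beta)$ for all $n$.*

(b) *In Example 1, every stepsize rule gives $|Q_n-Q^*|\ge\beta^{R(n)}/(1-\beta)$.*

(c) *For every problem, every stepsize rule, every class $\mathcal C$ as above, and every $a\in\mathcal C$,*

$$E[Q^*_a-Q_{n,a}\mid y]\ge\beta^{\kappa(R_{\mathcal C}(n)+1)}\min_{a'\in\mathcal C}Q^*_{a'}.$$

*Proof* (a) Let $\rho_{k_0}$ be later than the last truncation, and put $F(x)=\sup_{t\ge x}|Q_t-Q^*|$. Suppose $k\ge k_0$ and $n\ge\rho_{k+1}$. Then $Q_{n,a}$ is a convex combination of its value at the first renewal in $[\rho_k,n]$ and of terms $T_a(Q_s)$ with $s\ge\rho_k$. The first weight is at most $1-\varepsilon$. Hence $F(\rho_{k+1})\le\theta F(\rho_k)$.

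(b) Ignore truncations and put $v_k=(1-\beta^k)/(1-\beta)$. We show by induction that $\min_aQ_{n,a}\le v_k$ for $\rho_k\le n<\rho_{k+1}$. Some processor has no job in $[\rho_k,n]$, so all its completed jobs started before $\rho_k$. If $k=0$, its entry is 0. Otherwise its entry is a convex combination of 0 and numbers not exceeding $1+\beta v_{k-1}=v_k$.

(c) Ignore truncations, fix $y$, and let $g_a(n)$ denote the left-hand side. If $a$ has completed no job by time $n$, then $g_a(n)=Q^*_a$. Otherwise, let $[s,t]$ be its last completed job. By (2),

$$g_a(n)\ge(1-\varepsilon_{t,a})g_a(s)+\varepsilon_{t,a}\beta\sum_{a'}P_{aa'}g_{a'}(s).$$

Read this as a backward walk. From $(a,n)$, move to $(a,s)$ with probability $1-\varepsilon_{t,a}$. Otherwise *jump* to $(a',s)$, with $a'$ drawn from $P_{a\cdot}$. Stop when the current processor has no completed job. If $N$ is the number of jumps, then $g_a(n)\ge E[\beta^N]\min_{\mathcal C}Q^*$.

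The successive processors may be read from a $P$-chain $a_0,a_1,\dots$ sampled in advance. The jumps use nonoverlapping jobs of $a_0,\dots,a_{N-1}$, in reverse time order. Cut the chain into consecutive blocks, each ending as soon as it contains all of $\mathcal C$. Every block within the first $N$ terms yields an interval that is full for $\mathcal C$, and these intervals are nonoverlapping. Thus $N$ is less than the total length of the first $R_{\mathcal C}(n)+1$ blocks. It follows that $EN\le\kappa(R_{\mathcal C}(n)+1)$, and Jensen's inequality completes the proof. □

## 3 Convergence Analysis

In this section the computation times are bounded, as in [1]. Write

$$\mu_a=Ey^a_0,\qquad S=E\max_ay_0^a\le1+\sum_a(\mu_a-1).$$

Thus $S$ is the mean duration of a sweep with a barrier. We measure speed by the decay exponent

$$\chi=\liminf_{n\to\infty}\Big(-\frac1n\log|Q_n-Q^*|\Big).$$

All statements about $\chi$ hold w.p.1, and the upper bounds on $\chi$ also hold for the upper limit. For $0<\varepsilon\le1$, let $\Lambda=-\log(1-\varepsilon(1-\beta))$. One noiseless synchronous sweep with stepsize $\varepsilon$ contracts the error by $e^{-\Lambda}$. Hence $\Lambda/\chi$ is the time spent per sweep of progress.

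**Theorem 3.1** *Let the computation times be bounded, and fix $\varepsilon\in(0,1]$.*

(a) *Every noiseless algorithm with constant stepsize $\varepsilon$ satisfies*

$$\frac{\Lambda}{\chi}\le\min\Big\{\prod_a\mu_a,\ 54e^S\Big\}.$$

*Its barrier version satisfies $\Lambda/\chi\le S$.*

(b) *Given means $\mu_a\ge1$ and an integer $K>\max_a\mu_a$, let $y^a_k$ equal $K$ with probability $(\mu_a-1)/(K-1)$ and equal 1 otherwise. In Example 1, every stepsize rule bounded by $\varepsilon$ gives*

$$\chi\le\frac{\Lambda}{\prod_a\mu_a}+\frac rK\log\frac1\beta .$$

**Corollary 3.1** *Fix $\beta$ and a constant stepsize $\varepsilon\in(0,1]$, and consider noiseless algorithms with bounded computation times. For given means, the supremum of $\Lambda/\chi$ over problems and laws equals $\prod_a\mu_a$. For $s>1$, its supremum over all $r$, all problems, and all laws with $S\le s$ lies between $e^{s-1}$ and $54e^s$.*

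The corollary follows by letting $K\to\infty$ in the theorem. For its last assertion, take $\mu_a=1+(s-1)/r$ and then let $r\to\infty$.

The proof of the theorem uses two lemmas. For integers $L\ge1$, put

$$\mu_a(L)=E\min(y_0^a,L),\qquad\psi(L)=\prod_a\frac{\mu_a(L)}{\mu_a}.$$

**Lemma 3.1** *The ratio $R(n)/n$ converges w.p.1 to a constant $\nu$, and for every $L\ge1$,*

$$\max\Big\{\frac1{\prod_a\mu_a},\frac{\psi(L)}{2L}\Big\}\le\nu\le\sum_{j\ge0}\frac{4\psi(2^{j+1})}{2^j}.$$

*Proof* By the renewal theorem, the probability that all processors renew at time $n$ tends to $1/\prod_a\mu_a$. The common renewal times therefore form a renewal process with mean spacing $\prod_a\mu_a$. The system regenerates at these times, and the maximal number of nonoverlapping full intervals is superadditive. Kingman's ergodic theorem [16] gives the limit $\nu$, and bounded convergence gives $ER(n)/n\to\nu$. The interval between two common renewals is full, so $\nu\ge1/\prod_a\mu_a$.

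Call a set of integers *hit* if it contains a renewal of every processor. The renewal theorem also shows that $\{t+1,\dots,t+L\}$ is hit with probability tending to $\psi(L)$. Partition the positive integers into blocks of size $L$. Any two hit blocks span a full interval. Pairing successive hit blocks gives $\nu\ge\psi(L)/(2L)$.

Now let $L=2^j$, and consider a round with length in $(L/2,L]$. The set $\{\rho_k+1,\dots,\rho_{k+1}\}$ is hit and lies in at least $L$ windows of $2L$ consecutive integers. Each window contains at most four such sets. These rounds thus have expected upper density at most $4\psi(2L)/L$. Sum over $j$, noting that rounds longer than $L$ have density at most $1/L$. □

**Lemma 3.2** *We have $1/\nu\le54e^S$.*

*Proof* Let $G(t)=P(\max_ay_0^a>t)$, so that $S=\sum_{t\ge0}G(t)$. Let $L\ge1$ be the largest integer with $G(L-1)\ge L^{-2/3}$. Then $\sum_{t<L}G(t)\ge L^{1/3}$, and $G(t)<(t+1)^{-2/3}$ for $t\ge L$.

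We use $\mu_a(L)\ge1$ and the inequality $-\log(1-x)\le x+x^2$ on $[0,2^{-2/3}]$. They give

$$\log\frac1{\psi(L)}\le\sum_a\sum_{t\ge L}P(y_0^a>t)\le\sum_{t\ge L}-\log(1-G(t))\le S-L^{1/3}+3.$$

By Lemma 3.1, $1/\nu\le2Le^{-L^{1/3}}e^{S+3}$. The function $Le^{-L^{1/3}}$ is largest at $L=27$, which proves the claim. □

*Proof of Theorem 3.1* Lemma 2.1(a) gives $\chi\ge\nu\Lambda$, so the first assertion of (a) follows from the two lemmas. The barrier version completes $(1+o(1))n/S$ sweeps by time $n$, which gives the second.

For (b), ignore truncations and put $e_a(n)=Q^*_a-Q_{n,a}$. A job $[s,n]$ of $a$ performs the update

$$e_a(n)=(1-\varepsilon_{n,a})e_a(n-1)+\varepsilon_{n,a}\beta\max_{a'}e_{a'}(s).$$

Each $e_a$ is nonincreasing. Indeed, by induction $e_a(n-1)$ is a convex combination of $e_a(0)$ and earlier targets, all of which are at least the present target $\beta\max_{a'}e_{a'}(s)$. Hence $\underline e(n)=\min_ae_a(n)$ is also nonincreasing.

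Call a unit interval $[n,n+1]$ *free* if no job of length $K$ contains it. Every processor then has the job $[n,n+1]$, and $\underline e(n+1)\ge e^{-\Lambda}\underline e(n)$.

Next let $[s,t]$ be a job of length $K$ on processor $a$. At every time before $t$, we have $e_a\ge e_a(s)\ge\underline e(s)$. Every job completed in $(s,t]$ therefore has target at least $\beta\underline e(s)$. It follows that $\underline e(t)\ge\beta\underline e(s)$.

Thus $\log\underline e$ decreases by at most $\Lambda$ on a free interval, and by at most $\log(1/\beta)$ over an entire long job. Free intervals begin at common renewal times, so there are at most $(1+o(1))n/\prod_a\mu_a$ of them in $[0,n]$. At most $r(n/K+1)$ long jobs start before $n$. Adding the contributions proves (b). □

**Remark 3.1** For equal means $\mu$, the differential equation of [1] predicts the exponent $\varepsilon(1-\beta)/\mu$ in Example 1. The worst case over the laws is $\Lambda/\mu^r$, and $\Lambda\sim\varepsilon(1-\beta)$ as $\varepsilon\to0$. The small-stepsize approximation is therefore not uniform over laws with given means. This does not contradict [1], where the law is fixed.

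**Remark 3.2** The exponential gap does not require ties between actions. Taking $\varepsilon=1$ in (b) and using $\chi\ge\nu\Lambda$ shows that the two-point laws have $\nu\le1/\prod_a\mu_a+r/K$. By Lemma 2.1(c), Example 2 then has $\chi\le r\nu\log(1/\beta)$ for every stepsize rule.

An exponential gap requires an exponentially large bound $K$, since $\psi(K)=1$ implies $\nu\ge1/(2K)$. The next theorem shows what remains under a fixed moment bound.

**Theorem 3.2** *Fix $p>1$, and consider bounded computation times with $E(y^a_0)^p\le2$ for all $a$.*

(a) *Every noiseless algorithm with stepsize 1 has $\chi\ge(4e^2)^{-1}r^{-1/(p-1)}\log(1/\beta)$.*

(b) *There is a constant $C_p$ with the following property. For all large $r$, there is such a law, common to all processors, for which $S\le C_p\log r$, while in Example 1 every stepsize rule has*

$$\chi\le C_p\,r^{-1/(p-1)}\log(1/\beta).$$

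*Proof* (a) We have $\mu_a-\mu_a(L)\le2L^{1-p}$. Hence $L=\lceil r^{1/(p-1)}\rceil$ gives $\psi(L)\ge e^{-2}$. Apply Lemmas 3.1 and 2.1(a).

(b) Let $r\ge3$ and $\omega=2/r$. Define a law on $\{1,\dots,K\}$ by

$$P(y_0^a\ge t)=t^\omega-(t-1)^\omega,\qquad1\le t\le K.$$

The right-hand side is strictly decreasing and equals 1 at $t=1$, so (B1) holds. We have $\mu_a(L)=\min(L,K)^\omega$ and $\psi(L)=\min(1,L/K)^2$. Lemma 3.1 gives $\nu\le32/K$. Also,

$$E(y_0^a)^p\le1+2p\omega K^\omega\sum_{t=2}^Kt^{p-2}\le1+C_p'K^\omega K^{p-1}/r .$$

Take $K=\lfloor c_pr^{1/(p-1)}\rfloor$ with $c_p>0$ small. Then $K^\omega\to1$, so the moment is at most 2 for large $r$. Moreover, $S\le1+r(K^\omega-1)=O(\log r)$. Lemma 2.1(b) completes the proof. □

## 4 Rate of Convergence

We now allow noisy updates and unbounded computation times.

**(B3)** For each $a$, either $y_0^a$ is bounded, in which case we put $\alpha_a=1$, or $P(y_0^a=k)\sim c_ak^{-1-\alpha_a}$ with $c_a>0$ and $0<\alpha_a<1$. The second case occurs at least once.

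Put

$$\alpha=\min_a\alpha_a,\qquad\lambda=\sum_a(1-\alpha_a).$$

For the upper bounds, all processors use

$$\varepsilon_n=\min(1,An^{-\gamma}),\qquad A>0,\quad0<\gamma\le\alpha.\tag{3}$$

When $\gamma=\alpha$, we require $A$ to exceed a constant that depends only on $\beta$ and the laws of the computation times.

**Theorem 4.1** *Assume (B1)–(B3).*

(a) *If $\lambda\le1$, then for every problem the stepsizes (3) make $\{(Q_n-Q^*)/\sqrt{\varepsilon_n}\}$ tight. In particular, the rate $O_P(n^{-\alpha/2})$ is attainable.*

(b) *If $\lambda>1$, there is a constant $C$, depending only on the laws, such that in Example 2, for every $\beta$ and every stepsize rule, w.p.1*

$$|Q_n-Q^*|\ge n^{-C\log(1/\beta)}\quad\text{for all large }n.$$

*Furthermore, consider any problem with a class $\mathcal C$ as in Lemma 2.1 such that $\sum_{a\in\mathcal C}(1-\alpha_a)>1$ and $\min_{\mathcal C}Q^*>0$. Every stepsize rule gives $E|Q_n-Q^*|\ge n^{-C\kappa\log(1/\beta)}$ for all large $n$.*

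(c) *If $\lambda>1$, then for every problem the stepsizes (3) give $|Q_n-Q^*|=O_P(n^{-c(1-\beta)})$. Here $c>0$ depends only on $\gamma$ and the laws.*

**Remark 4.1** The condition $\sum_n\varepsilon_n^2<\infty$ of [1] forces $\sqrt{\varepsilon_n}\le n^{-1/4}$ infinitely often. If $\lambda>1$ and $\beta$ is close to 1, then (b) shows that no such sequence in $(0,1]$ makes the normalized error tight.

Adding noise does not change this. Give Example 2 costs uniform on $[0,1]$. Conditionally on $y$, the untruncated error is symmetric about its mean. By Remark 2.1 and the proof of (b), the first inequality in (b) then holds at time $n$ with probability at least $1/2-o(1)$.

We first estimate the number of rounds. Until the proof of the theorem, $c$ and $C$ denote positive constants that depend only on the laws.

Allow processor $a$ to have its first renewal at an arbitrary *delay* $d_a\ge0$. Let $\mathcal G_t$ be generated by the delays and by the jobs started before $t$, including their lengths. Given $\mathcal G_t$, the renewals from time $t$ onward again form independent delayed renewal processes. The same holds at stopping times.

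Let $u_a(n)$ be the probability of a renewal at $n$ when $d_a=0$. Doney's theorem [17] concerns an aperiodic law on the positive integers whose tail is regularly varying with index in $(-1,0)$ and which satisfies $\sup_kkP(y_0^a=k)/P(y_0^a>k)<\infty$. It states that $nP(y_0^a>n)u_a(n)$ has a finite positive limit. Together with the ordinary renewal theorem for bounded laws, it gives

$$u_a(n)\asymp n^{\alpha_a-1}\ \text{ for large }n,\qquad V_a(L):=\sum_{n=0}^Lu_a(n)\asymp L^{\alpha_a}\ \text{ for }L\ge1.$$

Let $h$ be the probability that $a$ renews in $[x,x+L]$. Condition on the first such renewal. The mean number of renewals in $[x,x+2L]$ is at least $hV_a(L)$, and the mean number in $[x,x+L]$ is at most $hV_a(L)$. Hence

$$h\le C\Big(1+\frac{|x-d_a|}L\Big)^{\alpha_a-1},\qquad h\ge c\Big(\frac xL\Big)^{\alpha_a-1}\ \text{ if }x-d_a\ge L\ge C.\tag{4}$$

For an integer $s\ge1$, call an interval *$s$-full* if it has length at least $s$ and contains at least $s^\alpha$ jobs of each processor. Define $s$-rounds and their count $R_s(n)$ as before, so that $R_1=R$. Put

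$$\Phi(b)=\begin{cases}b^{1-\lambda},&\lambda<1,\\ (\log b)^2,&\lambda=1,\\ \log b,&\lambda>1.\end{cases}$$

The threshold arises because $\Phi(b)/\log b\to\infty$ exactly when $\lambda\le1$.

**Lemma 4.1** *The following hold for all integers $s\ge1$ and $b\ge b_0$, where $b_0$ depends only on the laws.*

(a) *For arbitrary delays, $ER_s(bs)\le C\Phi(b)$ and $ER_s(bs)^2\le C\Phi(b)^2$.*

(b) *If all delays are at most $s$, then $P(R_s(bs)\ge c\Phi(b))\ge c$.*

(c) *If $\lambda>1$ and all delays are zero, then w.p.1 $R(n)\le C\log n$ for all large $n$.*

*Proof* (a) Let $H(L,m)$ be the event that every processor renews in $[mL,(m+3)L]$. By (4) and independence,

$$P(H(L,m))\le C\sum_a(1+|m-d_a/L|)^{-\lambda}.\tag{5}$$

The sum of these probabilities over any $M$ consecutive values of $m$ is therefore at most $C\sum_{m=1}^Mm^{-\lambda}$, uniformly in the delays.

At most one $s$-round with length in $[L,2L)$ starts in $[mL,(m+1)L)$. If one does, then $H(L,m)$ occurs. Thus

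$$R_s(bs)\le\sum_{0\le j\le\log_2b}\ \sum_{0\le m\le b2^{-j}}1_{H(2^js,m)}.\tag{6}$$

Taking expectations gives the first bound.

Write $X=R_s(bs)$. Apply the first bound at the end of the $k$th $s$-round, which is a stopping time. This gives $E(X-k)^+\le C\Phi(b)P(X\ge k)$. Summing over $k\ge0$ gives the second bound.

(b) Let $L=2^js$ with $j\ge j_0$, and let $x=mL$ with $m\ge2$ and $x+7L\le bs$. Consider a processor with $\alpha_a<1$, and put $k_a=\lceil\delta L^{\alpha_a}\rceil$. The sum of $3k_a$ of its computation times exceeds $L$ with probability at most $3k_aE\min(y_0^a,L)/L$. Choose $\delta$ small and then $j_0$ large, so that this probability is at most $1/2$ and $k_a\ge s^\alpha$.

Require that the processor renew in $[x,x+L]$. Among the $3k_a$ jobs that follow its first renewal there, require that one of the middle $k_a$ have length in $[4L,5L]$, and that the others have total length at most $L$. Different positions of the long job give disjoint events. By (4), these requirements hold with probability at least

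$$c\,m^{\alpha_a-1}k_aL^{-\alpha_a}\ge c'm^{\alpha_a-1}.$$

When they hold, the processor has at least $s^\alpha$ jobs in each of $[x,x+2L]$ and $[x+4L,x+7L]$. It also has no renewal in $(x+2L,x+4L)$. A processor with bounded times has enough jobs in both intervals automatically when $j_0$ is large.

Let $E_{j,m}$ be the event that the requirements hold for all processors with $\alpha_a<1$. Then $P(E_{j,m})\ge cm^{-\lambda}$. On this event both outer intervals are $s$-full, so each contains an endpoint of an $s$-round. The open middle interval contains at most one such endpoint. Hence $[x,x+7L]$ contains an $s$-round of length at least $L$.

A given $s$-round can arise in this way for at most three values of $j$, and for at most seven values of $m$ for each $j$. Therefore

$$ER_s(bs)\ge c\sum_{j\ge j_0}\ \sum_{2\le m\le b2^{-j}-7}m^{-\lambda}\ge c'\Phi(b).$$

Part (a) and the Paley–Zygmund inequality give (b).

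(c) Put $g=2/(\lambda-1)$ and $Z_j=\sum_{1\le m\le j^g}1_{H(2^j,m)}$. By (5),

$$\sum_{j\ge1}\sum_{m>j^g}P(H(2^j,m))\le C\sum_{j\ge1}j^{-2}<\infty.$$

Also $\sum_mP(H(1,m))<\infty$. The Borel–Cantelli lemma and (6) give, w.p.1,

$$R(n)\le O(1)+\sum_{1\le j\le\log_2n}(1+Z_j).$$

The event $H(L,m)$ is $\mathcal G_{mL}$-measurable. Since (5) is uniform in the delays, $E[Z_j\mid\mathcal G_{2^j}]\le C$. For the same reason, given $\mathcal G_{mL}$, the mean number of $m'>m$ for which $H(L,m')$ occurs is at most $C$. Hence $EZ_j^2\le C$.

The variables $D_j=Z_j-E[Z_j\mid\mathcal G_{2^j}]$ satisfy $ED_jD_k=0$ whenever $k>j+g\log_2j$. Consequently,

$$E\Big(\sum_{j\le J}D_j\Big)^2\le CJ\log J,\qquad J\ge2.$$

Chebyshev's inequality and the Borel–Cantelli lemma along $J=2^i$ show that $\sum_{j\le J}Z_j\le CJ$ eventually along this sequence. Monotonicity extends the bound to all large $J$. □

From now on the delays are zero. Call $[x,z]$ *$b$-good* if it contains at least $(z/b)^\alpha$ jobs of every processor.

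**Lemma 4.2** *There is $c_1>0$ such that the following holds for all sufficiently large integers $b$ and all integers $t,N\ge1$. With probability at least $1-2e^{-c_1N}$, the interval $[t,tb^{2N}]$ contains at least $c_1N\Phi(b)$ nonoverlapping $b$-good intervals.*

*Proof* Put $t_0=t$. Let $s_i$ be the maximum, over the processors, of the first renewal at or after $t_i$, and put $t_{i+1}=bs_i$. Both $s_i$ and $t_{i+1}$ are $\mathcal G_{t_i}$-measurable.

Condition on $\mathcal G_{t_i}$, discard the jobs started before $t_i$, and apply Lemma 4.1(b) with $s=s_i$. Intersect the resulting intervals with $[t_i,t_{i+1}]$, which removes none of the counted jobs. With conditional probability at least $c$, we obtain at least $c\Phi(b)$ nonoverlapping $b$-good intervals in $[t_i,t_{i+1}]$. This event is $\mathcal G_{t_{i+1}}$-measurable. By Azuma's inequality, at least $cN/2$ of the first $N$ stages succeed, except with probability $e^{-c^2N/2}$.

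It remains to bound $t_N$. Let $X_i=s_i/t_i$. If $X_i>1+x$, then some job started before $t_i$ has length greater than $xt_i$. For $i\ge1$, that job started at or after $t_{i-1}$, because the earlier jobs end by $s_{i-1}\le t_i$. Thus, for $x\ge1$,

$$P(X_i>1+x\mid\mathcal G_{t_{i-1}})\le\sum_aV_a(t_i)P(y_0^a>xt_i)\le Cx^{-\alpha},$$

where $t_i$ is treated as a constant on the right. For $i=0$, the same bound holds without conditioning.

It follows that $E\prod_{i<N}X_i^{\alpha/2}\le C^N$. Since $t_N=tb^N\prod_{i<N}X_i$, we obtain

$$P(t_N>tb^{2N})\le(Cb^{-\alpha/2})^N\le e^{-N}$$

for large $b$. □

*Proof of Theorem 4.1* The first assertion of (b) follows from Lemmas 2.1(c) and 4.1(c). For the second, apply Lemma 4.1(a) to the processors of $\mathcal C$ to get $ER_{\mathcal C}(n)\le C\log n$. Then use Lemma 2.1(c) and Jensen's inequality, and enlarge $C$ to absorb constant factors.

We prove (a) and (c) together. Put

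$$q=1-\tfrac12(1-e^{-1})(1-\beta),\qquad J=\lfloor c_1\Phi(b)\rfloor,$$

where $b$ is large enough for Lemma 4.2 and for $J\ge1$. If $\lambda\le1$, take $b$ so large that

$$q^Jb^\gamma\le1/2.\tag{7}$$

This is possible because $\Phi(b)/\log b\to\infty$. If $\lambda>1$, choose $b$ depending only on the laws. When $\gamma=\alpha$, require $A\ge b^\alpha$.

Call an interval *effective* if, for each processor, the stepsizes of its jobs in that interval sum to at least 1. Fix $\eta>0$. By (3), there is $n_0\ge1$ such that every $b$-good interval in $[n_0,\infty)$ is effective. By Remark 2.1, we may also arrange that a truncation occurs after $n_0$ with probability at most $\eta$. It thus suffices to treat the algorithm in which truncation is switched off after $n_0$. In the rest of the proof, constants may depend on anything except $n$ and $y$.

*Step 1: One effective interval.* As in the smoothing of the maximum norm in [18], choose $p\ge2$ with $\beta r^{1/p}\le(1+\beta)/2$. Let $\|\cdot\|_p$ be the $L^p$ norm conditional on $y$, and put

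$$F(x)=\sup_{t\ge x}\max_a\|Q_{t,a}-Q^*_a\|_p\le\frac1{1-\beta}.$$

Let $[x,z]$ be effective, with $x\ge n_0$, and let $n\ge z$. Denote by $s_1<s_2<\cdots$ the starting times of the jobs of $a$ in $[x,n]$. Unrolling (1) gives

$$Q_{n,a}-Q^*_a=w_0(Q_{s_1,a}-Q^*_a)+\sum_{k\ge1}w_k\big(T_a(Q_{s_k})-Q^*_a\big)+\sum_{k\ge1}w_k\delta_k.$$

The weights are nonnegative functions of $y$ with sum 1. They satisfy $w_0\le e^{-1}$ and $w_k\le\varepsilon_x$ for $k\ge1$.

Given $y$, the $\delta_k$ are martingale differences bounded by $1/(1-\beta)$. By Azuma's inequality, the last sum has norm at most $C\sqrt{\varepsilon_x}$. Also, $\|T_a(Q_{s_k})-Q^*_a\|_p\le\beta r^{1/p}F(x)$. Hence

$$F(z)\le qF(x)+C\sqrt{\varepsilon_x}.\tag{8}$$

*Step 2: All scales below $n$.* Put $x_N=\lfloor nb^{-2N}\rfloor$, and let $N_*$ be the largest $N$ with $x_N\ge n_0$. Then $b^{2N_*}\asymp n$, and

$$\sqrt{\varepsilon_{x_N}}\le2b^{\gamma N}\sqrt{\varepsilon_n},\qquad N\le N_*.$$

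Choose $N_0$ with $\sum_{N\ge N_0}2e^{-c_1N}\le\eta$, and let $n$ be so large that $N_*\ge N_0$. By Lemma 4.2, the following event has probability at least $1-\eta$: for every $N_0\le N\le N_*$, the interval $[x_N,n]$ contains $NJ$ nonoverlapping effective intervals.

On this event, put $z_0=n$, and let $z_{k+1}$ be the largest $x$ for which $[x,z_k]$ is effective. An interval containing an effective interval is itself effective. The greedy choice therefore gives $z_{NJ}\ge x_N$ for $N_0\le N\le N_*$. Iterate (8) along the $z_k$, and group the terms in blocks of $J$. We obtain

$$F(n)\le\frac{q^{JN_*}}{1-\beta}+CJb^{\gamma N_0}\sqrt{\varepsilon_n}\sum_{N=1}^{N_*}q^{J(N-1)}b^{\gamma N}.\tag{9}$$

*Step 3: The two regimes.* If $\lambda\le1$, then (7) bounds the sum in (9) by a constant. It also bounds the first term by $Cb^{-\gamma N_*}\le C'n^{-\gamma/2}$. Thus $F(n)\le C\sqrt{\varepsilon_n}$.

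If $\lambda>1$, put

$$\zeta=\min\Big\{\frac\gamma4,\ \frac{J\log(1/q)}{2\log b}\Big\}\ge c(1-\beta),$$

where $c$ depends only on $\gamma$ and the laws. Since $q^J\le b^{-2\zeta}$, inequality (9) gives $F(n)\le Cn^{-\zeta}$.

In both cases, Markov's inequality conditional on $y$ converts the bound on $F(n)$ into a bound in probability. As $\eta$ is arbitrary, (a) and (c) follow. □

**Remark 4.2** The barrier version attains $O_P(n^{-\alpha/2})$ for every $\lambda$. Use the stepsize $\min(1,A/k)$ in sweep $k$. For large $k$, the sweeps between $k/2$ and $k$ contain a number of effective intervals proportional to $A$. If $A$ is large, iterating (8) gives error $O_P(k^{-1/2})$ after $k$ sweeps. The first $k$ sweeps last longer than $n$ with probability at most $Ckn^{-\alpha}$, which gives the claim.

## 5 Further Remarks

Both results come from the same effect. While one processor is occupied by a long job, its entry is frozen. In our examples, the other processors can then make only bounded progress on the logarithmic error scale. They nevertheless keep starting jobs, and some of those jobs are long. The stalls overlap, and one stall can lead to the next. With a barrier, the waiting processors start nothing, so each sweep pays for only its longest job.

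The lower bounds use independent computation times and bounded costs. They therefore also limit any extension of [1] to a class of data-dependent times or unbounded costs that contains these cases. They concern the recursion (1), and do not cover algorithms that abandon jobs, estimate the transition matrix, or use stepsizes larger than 1.

The upper bounds do rely on independence and bounded costs. Theorem 4.1(a) asserts tightness and does not identify a limit law. Parts (b) and (c) determine the order of the best exponent as $\beta\to1$, but not its constant.

## References

1. Yin, G., Xu, C.Z., Wang, L.Y.: Q-learning algorithms with random truncation bounds and applications to effective parallel computing. J. Optim. Theory Appl. **137**, 435–451 (2008)
2. Chen, H.F., Zhu, Y.M.: Stochastic approximation procedure with randomly varying truncations. Sci. Sin. (Ser. A) **29**, 914–926 (1986)
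3. Tsitsiklis, J.N.: Asynchronous stochastic approximation and Q-learning. Mach. Learn. **16**, 185–202 (1994)
4. Baudet, G.M.: Asynchronous iterative methods for multiprocessors. J. ACM **25**, 226–244 (1978)
5. Bertsekas, D.P., Tsitsiklis, J.N.: Convergence rate and termination of asynchronous iterative algorithms. In: Proc. International Conference on Supercomputing, Crete (1989)
6. Üresin, A., Dubois, M.: Effects of asynchronism on the convergence rate of iterative algorithms. J. Parallel Distrib. Comput. **34**, 66–81 (1996)
7. Casanova, H., Thomason, M.G., Dongarra, J.J.: Stochastic performance prediction for iterative algorithms in distributed environments. J. Parallel Distrib. Comput. **58**, 68–91 (1999)
8. Feyzmahdavian, H.R., Johansson, M.: On the convergence rates of asynchronous iterations. In: Proc. IEEE Conference on Decision and Control (2014)
9. Zeng, Y., Feng, F., Yin, W.: AsyncQVI: Asynchronous-parallel Q-value iteration for discounted Markov decision processes with near-optimal sample complexity. arXiv:1812.00885
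10. Hannah, R., Yin, W.: More iterations per second, same quality – why asynchronous algorithms may drastically outperform traditional ones. arXiv:1708.05136
11. Begunov, G., Tyurin, A.: Do we need asynchronous SGD? On the near-optimality of synchronous methods. arXiv:2602.03802
12. Li, G., Wei, Y., Chi, Y., Gu, Y., Chen, Y.: Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction. arXiv:2006.03041
13. Peng, Y.: Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901
14. Fontes, L.R., Gomes, P.A., Sanchis, R.: Contact process under heavy-tailed renewals on finite graphs. arXiv:1907.00290
15. Shepp, L.A.: Covering the line with random intervals. Z. Wahrsch. Verw. Gebiete **23**, 163–170 (1972)
16. Kingman, J.F.C.: The ergodic theory of subadditive stochastic processes. J. R. Stat. Soc. Ser. B **30**, 499–510 (1968)
17. Doney, R.A.: One-sided local large deviation and renewal theorems in the case of infinite mean. Probab. Theory Relat. Fields **107**, 451–465 (1997)
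18. Chen, Z., Maguluri, S.T., Shakkottai, S., Shanmugam, K.: A Lyapunov theory for finite-sample guarantees of asynchronous Q-learning and TD-learning variants. arXiv:2102.01567
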